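# Hidden Minima in Two-Layer ReLU Networks Are Mirror Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the squared loss of a two-layer ReLU network with $d$ Gaussian inputs, $d$ neurons and an orthonormal target. For minima of isotropy $\Delta(S_{d-p}\times S_p)$, $p\in\{0,1\}$, Arjevani separated hidden from non-hidden minima by the representation carrying the least Hessian eigenvalue, which is decided by terms of order $d^{-1/2}$. We establish two limits on how far this can be improved.

First, reflecting every neuron through the mean neuron pairs hidden minima with non-hidden ones. On every ball of fixed radius, the landscapes around paired minima agree, up to an additive constant, with relative error $O(d^{-1/2})$. The exponent is optimal.

Second, the criterion fails at a sharp threshold. Hidden minima lose their signature, and acquire the one attributed to non-hidden minima, at $p\sim\frac{\pi(\pi+2)}{4(\pi-1)(\pi-2)}\sqrt d$.

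## 1. Introduction

Why gradient methods find some local minima of a neural network loss and miss others is not understood, even for two layers. A standard test case is

$$\mathcal L(W)=\frac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\Big(\sum_{i=1}^d\sigma(w_i\cdot x)-\sum_{i=1}^d\sigma(x_i)\Big)^2,$$

where $\sigma(t)=\max\{0,t\}$ and the $w_i$ are the rows of $W\in M(d,d)$. The loss is invariant under $S_d\times S_d$, acting on rows and columns.

Safran and Shamir [10] certified that $\mathcal L$ has spurious minima. Arjevani and Field [4, 5, 6] constructed families $C_p^{\rm I}$ and $C_p^{\rm II}$ of minima with isotropy $\Delta(S_{d-p}\times S_p)$ for small fixed $p$. The loss tends to $0$ for type II and to

$$\Lambda=\tfrac12-\tfrac1\pi$$

for type I. Computing family by family, they found that the Hessian spectra nevertheless agree up to $O(d^{-1/2})$. Huang, Loureiro and Sarao Mannelli [9] study a general number of anti-aligned neurons through a block ansatz and numerics. General frameworks for tangency arcs and Hessian symmetries appear in [2, 3].

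Type I minima are not observed in training, and Arjevani [1] calls them *hidden*. To characterize them, he considers the minimum $m(r)$ and the maximum $M(r)$ of $\mathcal L$ on the sphere of radius $r$ about a critical point. For $p\in\{0,1\}$, the least eigenvalue is attained on the exterior square representation $\mathfrak x$ of $S_{d-p}$ for type I, and on the standard representation $\mathfrak s$ for type II. This yields different bounds on the symmetry of the arcs realizing $m(r)$.

The margin is of order $d^{-1/2}$. One may ask whether higher derivatives or larger radii give a wider margin, and for which $p$ the criterion holds. Our contributions are as follows.

- We identify an equivariant isometry $\Theta$ that preserves $\mathcal L$ on each set $\{\mathcal L\le K\}$, up to an explicit term and an error $O(d^{-1/2})$ (Theorem 1).
- Every uniformly nondegenerate minimum in such a set has a twin with the same isotropy, and with the same spectrum and local landscape up to $O(d^{-1/2})$ (Theorem 2). This explains the spectral coincidence between the two types and shows that it is not confined to second order.
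- The functions $m(r)$ of the hidden minimum $C_0^{\rm I}$ and the global minimum differ by $\Lambda+o(1)$ for all $r=o(\sqrt d)$ (Theorem 3).
- We construct both families for all $p=o(d)$, and show that the criterion of [1] breaks down at $p\approx1.652\sqrt d$ (Theorem 4).

Proofs are given in the appendices.

## 2. Framework: the loss and the mirror map

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Let $\hat w=w/|w|$, with $\hat0=0$, and let $\hat W$ have rows $\hat w_i$. Set

$$\varepsilon=d^{-1/2},\qquad \kappa=\frac2\pi,\qquad \lambda=\frac\pi2-1=\frac{1-\kappa}\kappa=\pi\Lambda .$$

Throughout, $d$ is sufficiently large, and implied constants do not depend on it.

### 2.1. Decomposing the loss

We use the arc-cosine kernel [7] and its expansion into tensors [8]. We have $\sigma(t)=(t+|t|)/2$ and, with $\rho=\hat u\cdot\hat v$,

$$\mathbb E|u\cdot x||v\cdot x|=\kappa|u||v|\big(1+\tfrac12\rho^2+q(\rho)\big),\qquad q(\rho)=\sqrt{1-\rho^2}+\rho\arcsin\rho-1-\tfrac12\rho^2 .$$

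Since $q'(\rho)=\arcsin\rho-\rho$, we can write $q(\rho)=\sum_{n\ge2}c_n\rho^{2n}$ with all $c_n>0$. Therefore

$$4\pi\mathcal L=\tfrac\pi2|\ell|^2+\mu^2+N,\qquad N=\tfrac12\|A\|^2+Q,\tag{1}$$

where

$$\ell=W^\top\mathbf 1-\mathbf 1,\qquad\mu=\sum_i|w_i|-d,\qquad A=\sum_i|w_i|\hat w_i\hat w_i^\top-I,$$

$$Q=\sum_{n\ge2}c_n\Big\|\sum_i|w_i|\hat w_i^{\otimes2n}-\sum_je_j^{\otimes2n}\Big\|^2.$$

### 2.2. The mirror map

**Definition 1.** Let $\bar w$ be the mean of the rows of $W$. The *mirror image* $\Theta W$ has rows $2\bar w-w_i$.

The map $\Theta$ is a linear isometric involution. It commutes with $S_d\times S_d$ and preserves $\ell$. The matrix $\Theta I$ is the leading term of the series for $C_0^{\rm I}$ in [6].

**Lemma 1.** *Fix $R\ge2$. Let $P$ be a signed permutation matrix, $\mathcal B$ the ball of radius $R$ about $P$, and $\mathcal B^\circ\subset\mathcal B$ the set where all rows have norm greater than $1/R$. Put*

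$$\eta(W)=(P^\top\mathbf 1)\cdot\bar w,\qquad\tilde\mu=\mu\circ\Theta,\qquad\tilde N=N\circ\Theta-4\lambda\eta .$$

*(a) On $\mathcal B$, the functions $N$ and $\mu-\langle P,\cdot\rangle$ are $O(1)$-Lipschitz. On $\mathcal B^\circ$, their Hessians are $O(1)$ and locally $O(1)$-Lipschitz in operator norm.*

*(b) On $\mathcal B$, the differences $\tilde\mu-\mu$ and $\tilde N-N$ are $O(\varepsilon)$. On $\mathcal B^\circ$, so are their gradients and Hessians.*

## 3. Main results: mirror pairs of minima

For a signed permutation matrix $P$, let $\tau(P)\in[-1,1]$ be the mean of its nonzero entries.

**Theorem 1.** *Fix $K$ and suppose $\mathcal L(W)\le K$. Then $\|W-P\|^2=O(\mathcal L(W))$ for some signed permutation matrix $P$. For any signed permutation matrix $P$ at distance $O(1)$ from $W$,*

$$\mathcal L(\Theta W)=\mathcal L(W)+\Lambda\,\tau(P)+O(d^{-1/2}).$$

Call a critical point $C$ a *$K$-regular minimum* if $\mathcal L(C)\le K$ and all its row norms and Hessian eigenvalues are at least $1/K$. No symmetry is assumed. Its *local landscape* is $F_C(X)=\mathcal L(C+X)-\mathcal L(C)$.

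**Theorem 2.** *Fix $K$. Every $K$-regular minimum $C$ has a twin: a nondegenerate local minimum $C^*$ with $\|C^*-\Theta C\|=O(d^{-1/2})$ and the following properties.*

*A. The isotropy groups of $C$ and $C^*$ are equal, and $\mathcal L(C^*)=\mathcal L(\Theta C)+O(1/d)$.*

*B. On each isotypic component of this group, the ordered Hessian eigenvalues at $C$ and $C^*$ differ by $O(d^{-1/2})$.*

*C. For all $\|X\|\le K$,*

$$|F_{C^*}(\Theta X)-F_C(X)|=O(d^{-1/2})\big(\|X\|^2+|F_C(X)|\big).$$

*In particular, for $r\le K$, the values of $m(r)-m(0)$ at the two minima differ by $O(r^2d^{-1/2})$, and those of $M(r)-M(0)$ by a factor $1+O(d^{-1/2})$.*

Thus a criterion that depends only on the local landscape, up to equivariant isometry, must resolve relative perturbations of size $O(d^{-1/2})$ in order to separate twins.

### 3.1. Type I and type II minima

Let $S$ be the set of the last $p$ indices, and put $\alpha=p/d$, $s=\mathbf 1-2\mathbf 1_S$ and $P=\operatorname{diag}(s)$.

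**Lemma 2.** *Let $p=o(d)$. On a ball about $P$ of fixed radius, $\mathcal L$ is minimized at an $O(1)$-regular minimum $C_p^{\rm II}$ of isotropy $\Delta(S_{d-p}\times S_p)$. It satisfies*

$$PC_p^{\rm II}=I+\tfrac2d\big(s\mathbf 1_S^\top-\kappa\mathbf 1_Ss^\top\big)+o(\sqrt\alpha),\qquad\mathcal L(C_p^{\rm II})=\tfrac12(1-\kappa^2+o(1))\,\alpha,$$

*with the first error measured in Frobenius norm.*

Let $C_p^{\rm I}$ be the twin of $C_p^{\rm II}$. Its loss tends to $\Lambda$ and its first $d-p$ diagonal entries tend to $-1$, so it is of type I. For $p\in\{0,1\}$ these are the four families of [1], by the expansions in [6, Theorem 1] and the local uniqueness proved in Appendix C. In particular, $C_0^{\rm I}$ is the twin of the global minimum $I$.

The exponent $1/2$ in Theorems 1, 2B and 2C is optimal. Indeed, $\mathcal L(C_0^{\rm I})=\Lambda-\frac4{3\pi\sqrt d}+O(1/d)$ by [6, Theorem 1]. The $\mathfrak x$-eigenvalues at $I$ and $C_0^{\rm I}$ differ by $\frac1{\pi\sqrt d}+O(1/d)$ by [5, Theorem 2].

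Unbounded radii do not separate this pair either, as long as $r=o(\sqrt d)$.

**Theorem 3.** *Let $m^{\rm I}$ and $m^{\rm II}$ be the functions $m$ for $C_0^{\rm I}$ and $I$. Uniformly in $0\le r\le\sqrt d$,*

$$m^{\rm I}(r)=m^{\rm II}(r)+\Lambda+O\big(d^{-1/2}+r^2/d\big).$$

*The term $r^2/d$ is necessary: if $d^{1/4}\ll r\ll d^{1/2}$, then*

$$\min_{t\le r}m^{\rm I}(t)=\Lambda-(\Lambda^2+o(1))\,r^2/d .$$

Our last result locates the failure of the criterion itself. Put

$$\gamma_*=\frac{1+\kappa}{2(1-\kappa)(2-\kappa)}=\frac{\pi(\pi+2)}{4(\pi-1)(\pi-2)}\approx1.652 .$$

**Theorem 4.** *Let $p\to\infty$ and $p/\sqrt d\to\gamma\in[0,\infty)$. The least Hessian eigenvalue at $C_p^{\rm I}$ is*

$$\frac{\pi-2}{4\pi}-\frac1{\sqrt d}\Big(\frac1\pi+\frac1{\pi^2}\max\Big\{\frac\gamma{\gamma_*}-1,\,0\Big\}+o(1)\Big).$$

*Its eigenspace lies in the $\mathfrak x$-component of $S_{d-p}$ if $\gamma<\gamma_*$, and in the $\mathfrak s$-component of $S_{d-p}$ if $\gamma>\gamma_*$.*

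By [1, Lemma 1], tangency arcs realizing $m(r)$ leave a critical point tangentially to the least eigenspace. Above the threshold, these arcs therefore leave the hidden minimum along the standard representation, as they do at the non-hidden minimum $C_1^{\rm II}$.

## 4. Concluding remarks and future work

Theorem 1 says that $\mathcal L+\Lambda\tau/2$ is $\Theta$-invariant up to $O(d^{-1/2})$ wherever the loss is bounded. The function $\tau$ changes by only $2/d$ when one neuron reverses direction, so this asymmetry is hard to detect near any one minimum.

Since $\Theta$ also preserves centered isotropic Gaussian initialization, it is natural to ask whether the term $\Lambda\tau/2$ explains the preference of gradient methods for type II. We prove nothing about dynamics here. Our results are asymptotic in $d$ and keep the second layer fixed. Bias terms, wider networks and the eigenspace at $\gamma=\gamma_*$ are not treated.

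## Appendix A. Proof of Lemma 1

**The kernel.** Let $k(u,v)=|u||v|q(\cos\theta)$, where $\theta$ is the angle between $u$ and $v$. We have

$$q(\cos\theta)=\tfrac\pi2\cos\theta-1-\tfrac12\cos^2\theta+(\sin\theta-\theta\cos\theta).$$

For $\theta<\pi$, the last bracket is $|\hat u-\hat v|^3$ times an analytic function of $|\hat u-\hat v|^2$. Also, $k$ is even in each argument. Hence, while $|u|,|v|$ stay in a compact subset of $(0,\infty)$, the Hessian of $k$ is bounded and locally Lipschitz, with constants independent of $d$.

**Coordinates.** Permuting rows, assume $P=\operatorname{diag}(s)$ with $s\in\{\pm1\}^d$. Put $U=PW=I+E$. The functions $\mu,A,Q$ are even in each row. Their values at $W$ and $\Theta W$ are therefore their values at $U$ and at

$$U'=I+E'=U-2s\bar w^\top=(I-2ss^\top/d)\,U .$$

In particular,

$$U'^\top U'=U^\top U,\qquad\|E'\|^2-\|E\|^2=2\operatorname{tr}(U-U')=4\eta.\tag{2}$$

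Call $f$ *cubic* if $|D^jf(x)|=O(|x|^{3-j})$ for $j\le2$ and $D^2f$ is locally $O(1)$-Lipschitz. Expand $|u|$ and

$$\chi_i(u)=k(u,u)-2k(u,e_i)+k(e_i,e_i)$$

to second order at $e_i$, using $q(1)=\lambda-\frac12$ and $q'(1)=\lambda$. This gives

$$\begin{aligned}
\mu&=\tfrac12(\|U\|^2-d)-\tfrac12\textstyle\sum_iE_{ii}^2+\sum_i\varphi_i(E_i),\\
Q&=\lambda\|E\|^2-\tfrac12\textstyle\sum_iE_{ii}^2+\sum_i\psi_i(E_i)+Q_\times,\\
A&=U^\top U-I+U^\top DU .
\end{aligned}\tag{3}$$

Here $D=\operatorname{diag}(|u_i|^{-1}-1)$ and $Q_\times=\sum_{i\ne j}\big(k(u_i,u_j)-2k(u_i,e_j)\big)$. The functions $\varphi_i,\psi_i$ are cubic where $1/(2R)\le|u_i|\le2R$.

**Estimates on $\mathcal B^\circ$.** Write $O_2(\delta)$ for a quantity that is $O(\delta)$ together with its first two derivatives in every unit direction. By the product rule, such bounds multiply.

The matrices $U,U'$ are $O_2(1)$ in operator norm. The matrices $E,E',D,A$ and $UU^\top-I$ are $O_2(1)$ in Frobenius norm. Since $\bar w=U^\top s/d=O_2(\varepsilon)$, the diagonal of $U'-U$ and each of its rows are $O_2(\varepsilon)$ as Euclidean vectors. So is $z=(W-\mathbf 1\bar w^\top)\bar w$, and

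$$u_i'\cdot u_j'-u_i\cdot u_j=-2s_is_j(z_i+z_j).\tag{4}$$

We need one observation. Let the $f_\iota$ be uniformly cubic, let the sequences $(x_\iota),(x'_\iota)$ be $O_2(1)$ in Euclidean norm, and let each $x_\iota'-x_\iota$ be $O_2(\varepsilon)$. Then

$$\sum_\iota\big(f_\iota(x'_\iota)-f_\iota(x_\iota)\big)=O_2(\varepsilon).\tag{5}$$

Indeed, let $m_\iota$ be the sum of the norms of $x_\iota,x'_\iota$ and their first two derivatives. The mean value theorem gives $D^jf_\iota(x_\iota')-D^jf_\iota(x_\iota)=O(\varepsilon m_\iota^{2-j})$ for $j\le2$. By the chain rule, each summand and its first two derivatives are $O(\varepsilon m_\iota^2)$. Finally, $\sum m_\iota^2=O(1)$.

Now replace $U$ by $U'$ in (3). Every term not covered by (2) changes by $O_2(\varepsilon)$:

- For $\sum E_{ii}^2$, use the bound on the diagonal. For the sums of $\varphi_i$ and $\psi_i$, use (5).
- By (4), $D'-D=O_2(\varepsilon)$ in Frobenius norm. The same holds for $D(U'-U)=-2(Ds)\bar w^\top$. Hence
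$$A'-A=U'^\top(D'-D)U'+(U'-U)^\top DU'+U^\top D(U'-U)=O_2(\varepsilon).$$
- At any given point, only $O(1)$ terms of $Q_\times$ have $|\cos\theta|>\frac12$. Each changes by $O_2(\varepsilon)$, by the regularity of $k$. Every other term has the form $k(u,v)=x^4$, where $x$ is $u\cdot v$ times a smooth function of $(u\cdot v,|u|^2,|v|^2)$, because $q(\rho)/\rho^4$ is smooth and positive. The sequence of these $x$ is $O_2(1)$, and each changes by $O_2(\varepsilon)$ by (4) and the row bound. So (5) applies.

This proves (b) on $\mathcal B^\circ$. The same product rule bounds the third derivatives of $A$ and of the sequence $x$. A sum of cubic functions has a bounded gradient and a bounded, locally Lipschitz Hessian on bounded sets. This gives (a) on $\mathcal B^\circ$.

**Estimates on $\mathcal B$.** At most $4R^2$ rows are *short*, meaning of norm at most $\frac12$. The functions $\varphi_i,\psi_i$ and $(|u|^{-1}-1)uu^\top$ are Lipschitz on bounded sets. Outside $Q_\times$, each short row therefore contributes $O(1)$ to first derivatives and $O(\varepsilon)$ to the differences. The other rows are treated as before.

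The squared cosines of a short row with the long rows sum to at most $4\|U\|_{\rm op}^2$, and those with the $e_j$ sum to at most $1$. So all squared cosines occurring in $Q_\times$ sum to $O(1)$. Since $|\nabla_uk|=O(|v|\cos^2\theta)$, we get $\sum_i|\nabla_{u_i}Q_\times|=O(1)$ on $\|E\|\le R+2$ wherever no row vanishes. By continuity, $Q_\times$ is $O(1)$-Lipschitz for the maximum row norm on this ball. It therefore changes by $O(\varepsilon)$ from $U$ to $U'$.

Lastly, $\nabla\mu=\hat W$ and $\|\hat W-P\|\le2\|W-P\|$. ∎

## Appendix B. Proof of Theorem 1

Let $H_{ij}=\hat w_{ij}^3$ and $G=H^\top W-I$. Then $G_{jl}$ is the $(j,j,j,l)$ entry of the fourth-order tensor in $Q$, so $\|A\|^2+\|G\|^2=O(\mathcal L)$.

Choose $\beta=\beta(K)\ge1$ with $\|A+I\|_{\rm op}\le\beta$. Then $|w_i|\le\beta$ and $W^\top W\preceq\beta(A+I)$, so $\|W\|_{\rm op}\le\beta$. Put $\delta=1/(4\beta)$.

Call $j$ *good* if $|A_{jj}|,|G_{jj}|\le\delta/2$. The number $n$ of other indices is $O(\mathcal L)$. For good $j$,

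$$\max_i\hat w_{ij}^2\ge\frac{\sum_i|w_i|\hat w_{ij}^4}{\sum_i|w_i|\hat w_{ij}^2}=\frac{1+G_{jj}}{1+A_{jj}}\ge1-\delta>\tfrac12 .$$

Distinct good indices thus select distinct rows. Permuting rows and changing their signs leaves $A$ and $G$ unchanged, so we may assume $\cos\theta_j:=\hat w_{jj}\ge\sqrt{1-\delta}$ for good $j$.

Let $\omega=\sum_{j\text{ good}}\sin^2\theta_j$. The off-diagonal part $H^\circ$ of $H$ satisfies $\|H^\circ\|^2\le\delta^2\omega+n$. With $Y=G-H^{\circ\top}W$, we have $\hat w_{jj}^3w_j=e_j+Y_j$. Hence $\sin\theta_j\le|Y_j|$ for good $j$, and

$$\omega\le\|Y\|^2\le2\|G\|^2+2\beta^2(\delta^2\omega+n).$$

It follows that $\omega$ and $\|Y\|^2$ are $O(\mathcal L)$. Good rows satisfy $|w_j-e_j|=O(|Y_j|+\sin^2\theta_j)$, and the other rows contribute $O(n)$ to $\|W-I\|^2$. This proves the first assertion.

For the second, $\ell$ and $\mu$ are $O(1)$ by (1). Thus $\eta(W)=\tau(P)+(P^\top\mathbf 1)\cdot\ell/d=\tau(P)+O(\varepsilon)$. Now apply Lemma 1(b) to (1). ∎

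## Appendix C. Proof of Theorem 2

Take $P$ from Theorem 1 and $R$ large in terms of $K$. Let $\Pi X=\mathbf 1\mathbf 1^\top X/d$ and $\tilde{\mathcal L}=\mathcal L\circ\Theta$, so that

$$4\pi\tilde{\mathcal L}=\tfrac\pi2|\ell|^2+\tilde\mu^2+\tilde N+4\lambda\eta.$$

**Existence.** At a critical point $W\in\mathcal B^\circ$ of $\mathcal L$, we have $\pi\mathbf 1\ell^\top+2\mu\hat W=-\nabla N=O(1)$. Here $\|\hat W\|=\sqrt d$ and $\|\Pi\hat W\|\le\|\hat W\|_{\rm op}=O(1)$. Projecting onto the kernel and the range of $\Pi$ gives

$$\mu=O(\varepsilon),\qquad|\ell|=O(\varepsilon).\tag{6}$$

The same argument gives (6) at critical points of $\tilde{\mathcal L}$.

Define $\|Y\|_C^2=\|Y\|^2+|Y^\top\mathbf 1|^2+\langle\hat C,Y\rangle^2$. From (1),

$$4\pi\nabla^2\mathcal L[Y,Y]=\pi|Y^\top\mathbf 1|^2+2\langle\nabla\mu,Y\rangle^2+(2\mu\nabla^2\mu+\nabla^2N)[Y,Y].\tag{7}$$

At $C$, this form is at least $\|Y\|_C^2-O(\|Y\|^2)$, and also at least $\|Y\|^2/K$. It is therefore at least $c\|Y\|_C^2$ for some $c=c(K)>0$.

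If $\|X\|_C\le\delta$ with $\delta$ small, then $\mu$ and $\tilde\mu$ are $O(\delta+\varepsilon)$ at $C+X$, and their gradients are $\hat C+O(\delta+\varepsilon)$. By Lemma 1, the Hessians of $\mathcal L$ and $\tilde{\mathcal L}$ at $C+X$ differ from $\nabla^2\mathcal L(C)$ by $O(\delta+\varepsilon)\|\cdot\|_C^2$. For a small fixed $\delta$, both functions are thus uniformly strongly convex for $\|\cdot\|_C$ on this ellipsoid.

Since $|\eta(Y)|\le\varepsilon|Y^\top\mathbf 1|$, Lemma 1(b) also gives

$$d\tilde{\mathcal L}(C)[Y]=d(\tilde{\mathcal L}-\mathcal L)(C)[Y]=O(\varepsilon)\|Y\|_C .$$

So $\tilde{\mathcal L}$ has a unique critical point $\tilde C=C+Z$ in the ellipsoid. It is a nondegenerate minimum, with

$$\|Z\|_C=O(\varepsilon),\qquad\tilde{\mathcal L}(\tilde C)=\tilde{\mathcal L}(C)+O(\varepsilon^2).\tag{8}$$

Put $C^*=\Theta\tilde C$.

By (6), any nearby critical point $C+X$ of either function satisfies $\|X\|_C=O(\varepsilon+\|X\|)$. Hence $C$ and $\tilde C$ are the only critical points of $\mathcal L$ and $\tilde{\mathcal L}$, respectively, within a fixed distance of $C$. We call this *local uniqueness*.

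**Part A.** A group element fixing one of $C,\tilde C$ moves the other by $O(\varepsilon)$, and so fixes it by local uniqueness. The loss is given by (8).

**Part B.** Let $n=\varepsilon\hat C$ and $n+g=\varepsilon\nabla\tilde\mu(\tilde C)$. Both are unit vectors, and $\|g\|=O(\varepsilon^2)$, so $\langle n,g\rangle=O(\varepsilon^4)$. Also $\|\Pi n\|=O(\varepsilon)$.

Put $H_0=\frac d4(\Pi+\kappa\,n\otimes n)$. By (6), (7) and Lemma 1, in operator norm,

$$\nabla^2\mathcal L(C)=H_0+O(1),\qquad\nabla^2\tilde{\mathcal L}(\tilde C)-\nabla^2\mathcal L(C)=\tfrac{\kappa d}4(g\otimes n+n\otimes g)+O(\varepsilon).$$

We remove the displayed difference by a small rotation. Let $f=\kappa(\kappa-\Pi)^{-1}g$ and $\Omega=f\otimes n-n\otimes f$. Then $\|\Omega\|_{\rm op}=O(\varepsilon^2)$ and $\langle n,f\rangle=O(\varepsilon^3)$. Consequently

$$H_0n=\tfrac{\kappa d}4n+O(\sqrt d),\qquad H_0f=\tfrac d4\Pi f+O(\varepsilon),$$

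and so

$$\Omega H_0-H_0\Omega=\tfrac{\kappa d}4(g\otimes n+n\otimes g)+O(\varepsilon).$$

Thus $e^\Omega\nabla^2\mathcal L(C)e^{-\Omega}=\nabla^2\tilde{\mathcal L}(\tilde C)+O(\varepsilon)$. The maps $e^\Omega$ and $\Theta$ are orthogonal and commute with the isotropy group. Weyl's inequality on each isotypic component proves B.

**Part C.** Since $C$ is critical,

$$4\pi F_C(X)=\tfrac\pi2|X^\top\mathbf 1|^2+a(X)^2+b(X),$$

where $a(X)=\mu(C+X)-\mu(C)$ and $b$ is the first-order Taylor remainder of $2\mu(C)\mu+N$ at $C$. As $\eta$ is linear, $4\pi F_{C^*}(\Theta X)$ has the same form, with $\tilde a,\tilde b$ defined from $\tilde\mu,\tilde N,\tilde C$. We have

$$b=O(\|X\|^2),\qquad\tilde a-a=O(\varepsilon\|X\|),\qquad\tilde b-b=O(\varepsilon\|X\|^2).$$

For $\|X\|\le1/(2K)$, these follow from (6), (8) and the bounds of Lemma 1 on $\mathcal B^\circ$. For $1/(2K)\le\|X\|\le K$, powers of $\|X\|$ are immaterial and the bounds on $\mathcal B$ suffice.

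The two landscapes therefore differ by $O(\varepsilon)(\|X\|^2+a^2)$. Since $a^2\le4\pi F_C+O(\|X\|^2)$, the inequality follows.

On the sphere of radius $r$, $F_C\ge-O(r^2)$ everywhere, and $F_C=O(r^2)$ where $X^\top\mathbf 1=0$ and $\langle\hat C,X\rangle=0$. The maximum of $F_C$ is at least $dr^2/8-O(r^2)$. These facts give the claims about $m$ and $M$. ∎

## Appendix D. Proofs of Lemma 2 and Theorem 3

**Lemma 2.** Write $PW=I+E$, so that $\ell=E^\top s-2\mathbf 1_S$. By (3), near $E=0$,

$$N=N_2(E)+O(\|E\|^3),\qquad N_2(E)=\lambda\|E\|^2+\tfrac12\|(E+E^\top)^\circ\|^2,$$

where $^\circ$ denotes the off-diagonal part. Fix a closed ball on which $N\ge\lambda\|E\|^2/2$.

Let $J=\frac2ds\mathbf 1_S^\top$ and $E_*=J-\kappa J^\top-\frac{2\kappa\alpha}dss^\top$. At $E_*$ we have $\ell=0$ and $\mu=O(\alpha)$. Since $\lambda+1=1/\kappa$, the bilinear form of $N_2$ satisfies

$$N_2(E_*,Y)=\frac{1-\kappa^2}\kappa\langle J,Y\rangle+o(\sqrt\alpha)\|Y\| .$$

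As $\langle J,E_*\rangle=4\alpha$, the loss at $E_*$ is $\frac12(1-\kappa^2+o(1))\alpha$.

Let $E$ minimize the loss on the ball. Then $\|E\|$ and $|\ell|$ are $O(\sqrt\alpha)$, and $\langle J,E-E_*\rangle=\frac2d\mathbf 1_S\cdot\ell=o(\alpha)$. Hence the loss at $E$ satisfies

$$N_2(E_*)+\lambda\|E-E_*\|^2-o(\alpha)\le4\pi\mathcal L\le N_2(E_*)+o(\alpha),$$

which gives both expansions.

The minimizer is interior. By (6) and (7), its Hessian is at least $\lambda/(2\pi)-o(1)$. It lies at distance $o(1)$ from $P$, so local uniqueness shows that it is fixed by the isotropy group of $P$. Conversely, any element fixing it moves $P$ by $o(1)$ and hence fixes $P$. ∎

**Theorem 3.** For $C=I$, symmetry gives $Z=z_1I+z_2\mathbf 1\mathbf 1^\top/d$. By (8), $z_1+z_2=O(\varepsilon^2)$ and $dz_1+z_2=O(\varepsilon)$, so $\|Z\|=O(\varepsilon^2)$. By the triangle inequality in $L^2$, the function $\sqrt{2\mathcal L}$ is $\sqrt d$-Lipschitz. At a cost $O(\varepsilon)$ for bounded values, we may therefore replace $m^{\rm I}(r)$ by $\min_{\|W-I\|=r}\mathcal L(\Theta W)$.

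Next, $m^{\rm II}(r)=O(1)$. Write $r^2=2n+t^2$ with $n\in\{0,2,3,\dots\}$ and $0\le t<2$. Take the direct sum of an $n$-cycle, $I_3$ plus a skew-symmetric circulant matrix of norm $t$, and an identity block. This matrix is at distance $r$ from $I$, and has $\ell=0$ and $\mu,N=O(1)$.

By Theorem 1, $\mathcal L(W)$ is bounded if and only if $\mathcal L(\Theta W)$ is. For such $W$ with $\|W-I\|\le r$, let $p$ be the number of negative entries of the nearby signed permutation matrix $P$. Then

$$2p\le\|P-I\|^2\le(r+O(1))^2,\qquad\mathcal L(\Theta W)=\mathcal L(W)+\Lambda(1-2p/d)+O(\varepsilon).\tag{9}$$

This proves the first assertion.

Now let $d^{1/4}\ll r\ll d^{1/2}$, and let $W$ minimize $\mathcal L\circ\Theta$ on the ball of radius $r$ about $I$. Comparison with $I$ and (9) give $\mathcal L(W)=o(1)$, so $\|W-P\|=o(1)$. After permuting rows and columns, Lemma 2 gives $\mathcal L(W)\ge\frac12(1-\kappa^2+o(1))p/d$. Since $2\Lambda-\frac12(1-\kappa^2)=2\Lambda^2$, (9) yields the lower bound.

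For the upper bound, take $p=\lfloor(r-1)^2/2\rfloor$ and cyclically permute the rows of $C_p^{\rm II}$ indexed by $S$. The result is at distance $\sqrt{2p}+o(1)\le r$ from $I$, and (9) applies. ∎

## Appendix E. Proof of Theorem 4

Here $\alpha=(\gamma+o(1))\varepsilon$ and $\sqrt\alpha=\sqrt p\,\varepsilon\gg\varepsilon$. We use the equivariant coordinates $U=-PW$ and evaluate at $W=C_p^{\rm I}$. Thus $\ell=-U^\top s-\mathbf 1$.

**Step 1: the shape of the minimum.** Let $\mathcal P=\operatorname{span}(\mathbf 1,s)$, $a=\varepsilon s$, $b=\varepsilon\mathbf 1$ and $f=\mathbf 1_S/\sqrt p$. Complete $a$ and $b$ to orthonormal bases $(a,a')$ and $(b,b')$ of $\mathcal P$, with $a',b'=f+O(\sqrt\alpha)$. Then

$$a\cdot b=a'\cdot b'=1-2\alpha,\qquad a'\cdot b=-a\cdot b'=2\sqrt{\alpha(1-\alpha)} .$$

Unit vectors in $\mathcal P$ have entries $O(p^{-1/2})$. Off $S$, the entries of $a'$ and $b'$ are $O(\sqrt\alpha\,\varepsilon)$.

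By Lemma 2 and (8), $U=(I-2aa^\top)(I+E_*)+o(\sqrt\alpha)$ in Frobenius norm. By symmetry, $U$ preserves $\mathcal P$ and acts by scalars on the zero-sum vectors supported on $S$ and on its complement. These two spaces have dimension at least $p-1$, so the scalars are $1+o(\varepsilon)$.

By (6), $U^\top a=-b+O(\varepsilon^2)$. The vector $v=U^\top a'\in\mathcal P$ equals $a'-2\kappa\sqrt\alpha\,a+o(\sqrt\alpha)$. Thus

$$v=xb+yb',\qquad x=2(1-\kappa)\sqrt\alpha+o(\sqrt\alpha),\qquad y=1+o(\sqrt\alpha).$$

Put $\zeta=|v|^2-1=o(\sqrt\alpha)$. Let $V$ be $-ab^\top+a'v^\top$ on $\mathcal P$ and the identity on $\mathcal P^\perp$. Then

$$\|U-V\|_{\rm op}=o(\varepsilon),\qquad V-I=-a(a+b)^\top+a'(v-a')^\top .$$

The columns of $U-I$ have norm $O(\varepsilon)$. Its rows are $-2\varepsilon b+o(\varepsilon)$ off $S$ and $2(1-\kappa)\varepsilon b+o(\varepsilon)$ on $S$. Hence $|u_i|=1+o(\varepsilon)$, and the angle between $u_i$ and $e_i$ is

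$$\theta_i=2\varepsilon(1-\kappa\mathbf 1_{i\in S})+o(\varepsilon).\tag{10}$$

Up to $o(\varepsilon)$ in operator norm,

$$\hat U=V,\qquad A=A_0:=vv^\top-b'b'^\top,\qquad\hat U\hat U^\top-I=-x(aa'^\top+a'a^\top)+\zeta a'a'^\top .$$

The $i$th row $\rho_i$ of $\hat U\hat U^\top-I$ is therefore $O(\varepsilon)a+o(\varepsilon)$. It follows that

$$\hat u_i^\top A\hat u_i=|u_i|-1+O(|\rho_i|^2)=o(\varepsilon).$$

All cosines in $Q_\times$ are $O(\varepsilon)$. Writing its terms as fourth powers, as in Appendix A, shows that its gradient and Hessian are $O(\varepsilon^2)$.

**Step 2: the value of $\zeta$.** Differentiate (1) along $X=gh^\top$, where $g,h$ are unit vectors, $g\perp s$ and $\sum|g_i|=o(\sqrt d)$. This leaves $\ell$ unchanged. The derivative of $\frac12\|A\|^2$ is

$$2\langle\hat UA,X\rangle-\sum_i(\hat u_i\cdot X_i)\,\hat u_i^\top A\hat u_i=2g^\top VA_0h+o(\varepsilon).$$

By (3), the derivative of $Q$ is $2\lambda g^\top(V-I)h+o(\varepsilon)$, because $E_{ii}=o(\varepsilon)$ and the cubic terms contribute $O(\varepsilon^2\sum|g_i|)$. Criticality gives

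$$g^\top\big(\mu V+VA_0+\lambda(V-I)\big)h=o(\varepsilon).$$

Taking $g=h=(e_1-e_2)/\sqrt2$ gives $\mu=o(\varepsilon)$. Taking $g=a'$ and $h=b'$ then gives

$$y\zeta+\lambda(y-1+2\alpha)=o(\varepsilon).$$

Since $y\zeta=\zeta+o(\alpha)$ and $\zeta=x^2+2(y-1)+o(\alpha)$, we obtain

$$\zeta=-\frac{4\kappa(1-\kappa)(2-\kappa)}{1+\kappa}\,\alpha+o(\varepsilon)=-2\kappa\frac\gamma{\gamma_*}\,\varepsilon+o(\varepsilon).\tag{11}$$

**Step 3: the Hessian.** Let $\|X\|=1$. Write $X_i=\xi_i\hat u_i+t_i$ with $t_i\perp u_i$, and let $T$ have rows $t_i$. Then

$$|T^\top a|=O(\varepsilon)(1+|X^\top s|).\tag{12}$$

We compute the second-order Taylor coefficient $B(X)=2\pi\nabla^2\mathcal L[X,X]$ of (1), term by term.

The term $\frac\pi2|\ell|^2$ contributes $\frac\pi2|X^\top s|^2$. The term $\mu^2$ contributes $(\sum\xi_i)^2+o(\varepsilon)$.

For $Q$, put $\rho=\cos\theta_i$. The Hessian of $k(\cdot,e_i)$ at $u=u_i$ is

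$$|u|^{-1}\big[(q-\rho q')(I-\hat u\hat u^\top)+q''\,(e_i-\rho\hat u)(e_i-\rho\hat u)^\top\big].$$

Here $q-\rho q'=-\frac12+\theta_i+O(\varepsilon^2)$ and $(1-\rho^2)q''=\theta_i+O(\varepsilon^2)$. The direction of $e_i-\rho\hat u$ is $\pm b+o(1)$. Summing over the $\chi_i$, the contribution of $Q$ is

$$\lambda-\tfrac12|\xi|^2-\sum_i\theta_i\big(|t_i|^2+(t_i\cdot b)^2\big)+o(\varepsilon).$$

The first- and second-order Taylor coefficients of $A$ are

$$\hat U^\top\operatorname{diag}(\xi)\hat U+(\hat U^\top T+T^\top\hat U)\qquad\text{and}\qquad\sum_i|u_i|^{-1}\big(t_it_i^\top-\tfrac12|t_i|^2\hat u_i\hat u_i^\top\big).$$

The matrix $\hat U^\top\operatorname{diag}(\xi)\hat U$ has squared norm $|\xi|^2+O(\varepsilon^2)$. Its inner product with $\hat U^\top T+T^\top\hat U$ is

$$2\sum_i\xi_i\,\rho_i\cdot T\hat u_i=O(\varepsilon)|T^\top a|+o(\varepsilon).$$

The inner product of the second-order coefficient with $A$ is $|Tv|^2-|Tb'|^2+o(\varepsilon)$. Altogether,

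$$\begin{aligned}B(X)=\lambda&+\Big[\tfrac\pi2|X^\top s|^2+\big(\textstyle\sum_i\xi_i\big)^2+\tfrac12\|V^\top T+T^\top V\|^2\Big]+|Tv|^2-|Tb'|^2\\&-\sum_i\theta_i\big(|t_i|^2+(t_i\cdot b)^2\big)+o(\varepsilon)(1+|X^\top s|).\end{aligned}\tag{13}$$

**Step 4: the bottom of the spectrum.** Suppose the square bracket in (13) is $o(1)$. This holds whenever $B(X)\le\lambda$, because $v-b'=o(1)$. By (12), replacing $T$ by $(I-aa^\top)T$ then changes (13) by $o(\varepsilon)$. After this replacement, write

$$T=a'(w+\beta)^\top+cb^\top+c'b'^\top+\Gamma,$$

with $w\in\mathcal P$, $\beta,c,c'\in\mathcal P^\perp$, and $\Gamma$ an operator on $\mathcal P^\perp$. Direct expansion gives

$$\begin{aligned}\tfrac12\|V^\top T+T^\top V\|^2+|Tv|^2-|Tb'|^2={}&\big(|v|^2|w|^2+2(v\cdot w)^2-(b'\cdot w)^2\big)+|c|^2\\&+|\beta+xc+yc'|^2+\tfrac12\|\Gamma+\Gamma^\top\|^2+\zeta|\beta|^2 .\end{aligned}$$

The first term on the right is at least $(1-o(1))|w|^2$. Let $\mathcal D(X)\ge0$ be the sum of the first four terms on the right and $\frac\pi2|X^\top s|^2+(\sum\xi_i)^2$.

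Our assumption gives $\mathcal D(X)=o(1)$. Hence $\Gamma$ is skew-symmetric up to $o(1)$, and

$$T=f\beta^\top-\beta f^\top+\Gamma+o(1),\qquad Tb=o(1),\qquad|\xi|^2+2|\beta|^2+\|\Gamma\|^2=1+o(1).$$

Let a subscript $S$ denote restriction to the rows in $S$. Then $\|T_S\|^2=|\beta|^2+|\beta_S|^2+\|\Gamma_S\|^2+o(1)$. Substituting (10) and (11) in (13),

$$B(X)=\lambda-2\varepsilon+\mathcal D(X)+2\varepsilon\Big[|\xi|^2+\kappa\Big(1-\frac\gamma{\gamma_*}\Big)|\beta|^2+\kappa|\beta_S|^2+\kappa\|\Gamma_S\|^2\Big]+o(\varepsilon).\tag{14}$$

Two choices of $X$ satisfy the assumption of this step and have $\mathcal D(X)=O(\varepsilon^2)$.

- Let $X$ lie in the $\mathfrak x$-component, which consists of the skew-symmetric matrices supported on $S^c\times S^c$ with zero row sums. Then $\xi=0$ and $B(X)=\lambda-2\varepsilon+o(\varepsilon)$.
- Let $X=a'\beta^\top-y^{-1}\beta b'^\top$, with $\beta$ a zero-sum vector supported off $S$, scaled so that $\|X\|=1$. Then $X^\top s=0$ and $\xi$ is an $O(\varepsilon)$ multiple of $\beta$. Thus $\sum\xi_i=0$ and $T=X+O(\varepsilon)$, and so $B(X)=\lambda-2\varepsilon+\kappa(1-\gamma/\gamma_*)\varepsilon+o(\varepsilon)$.

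Since $|\beta|^2\le\frac12+o(1)$, (14) shows that the smaller of these two values is the minimum of $B$, up to $o(\varepsilon)$. Dividing by $2\pi$ gives the stated eigenvalue.

If $\gamma<\gamma_*$, then (14) forces $\xi,\beta,\Gamma_S=o(1)$ for every minimizing $X$, so $X$ is within $o(1)$ of the $\mathfrak x$-component. If $\gamma>\gamma_*$, it forces $|\beta|^2\to\frac12$ and $\beta_S\to0$. Then $X=f\beta^\top-\beta f^\top+o(1)$ is within $o(1)$ of the $\mathfrak s$-component.

The least eigenspace is $S_{d-p}$-invariant, so it is the orthogonal sum of its intersections with the isotypic components. It therefore lies entirely in the component just identified. ∎

**Remark.** As a check on (11), for $\gamma>0$ it gives the off-diagonal entries of the $p\times p$ block of $C_p^{\rm I}$ as

$$\frac{f^\top Vf-1+o(\varepsilon)}p=\frac{4(\pi-2)(4-\pi)+o(1)}{\pi^2(\pi+2)\,d}.$$

This is the coefficient obtained for $p=2$, by a different method, in [6, Theorem 1].
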